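# A Verification Threshold for History-Based Adaptation of SVRPG

Claude

*Autonomous unpublished manuscript*

## Abstract

Ji et al. (2020) tune variance reduced algorithms from the gradients of the preceding epoch, in order to avoid backtracking and condition verification. We determine what this choice costs for stochastic variance reduced policy gradient (SVRPG). We assume bounded rewards, scores and log-likelihood Hessians, but no bound on the importance weights or the dimension. A black-box controller sets all batch sizes, epoch lengths and (bounded) stepsizes from the entire history. With probability $9/10$ it must return an iterate with $\|\nabla J\|^2\le\epsilon$ whose return is at most a small constant below the initial one.

We show that the optimal trajectory complexity jumps when the number of checks made inside epochs passes $\Theta(\epsilon^{-1}/\log^2(1/\epsilon))$. Below this threshold the complexity is $\Theta(\epsilon^{-2}/\log^2(1/\epsilon))$. Above it the complexity is $\Theta(\epsilon^{-5/3})$, and further checks do not help. If backtracking is allowed, $O(\epsilon^{-5/3})$ trajectories suffice with no checks.

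## 1 Introduction

SVRPG (Papini et al., 2018) estimates the policy gradient accurately at a snapshot, and then corrects this estimate by importance sampling for the rest of an epoch. When the importance weights have bounded variance, it reaches $\mathbb E\|\nabla J\|^2\le\epsilon$ with $O(\epsilon^{-5/3})$ trajectories (Xu et al., 2019). The corresponding bound for plain policy gradient is $O(\epsilon^{-2})$.

The parameters of such a method can be prescribed in advance (Friedlander & Schmidt, 2012) or adjusted by testing a condition during the run (De et al., 2017). Ji et al. (2020) proposed a third option: set each epoch's batch size from history gradients, and run the epoch with no tests and no backtracking. Their algorithm AbaSVRPG applies this idea to SVRPG, and their Corollary 3 states the bound $O(\epsilon^{-5/3})$ with no assumption on the weights.

Their proof, however, uses a bound of $O(\|\theta-\tilde\theta\|^2)$ on the weight variance (Lemma 4 in the arXiv version). Xu et al. derive that bound from the bounded-variance assumption, and it fails without it. For the two-action policy $\pi_\theta(1)=1/(1+e^\theta)$, the weight $\pi_0/\pi_\theta$ has second moment at least $e^\theta/4$.

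One may hope that a better use of history closes this gap, or even improves the exponent $5/3$. For example, one could shorten the epochs whenever past gradients are large. We show that neither hope can be met if the return must not collapse, and we find how much verification is needed.

### 1.1 Our Contributions

**A threshold for verification.** We allow arbitrary randomized controllers that learn about the problem only through the run and use stepsizes at most one. Decisions between epochs are free. A *check* is a look at the history after which the current epoch continues. Put
$$A_\epsilon=\frac{1}{\epsilon\log^2(1/\epsilon)}.$$
For finding an $\epsilon$-stationary iterate whose return is at most a small constant below the initial one, we prove the following, where $c,C>0$ are constants.

| Feedback allowed | Trajectory complexity |
|---|---|
| At most $cA_\epsilon$ checks (AbaSVRPG makes none) | $\Theta(\epsilon^{-2}/\log^2(1/\epsilon))$ |
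| $CA_\epsilon$ checks or more | $\Theta(\epsilon^{-5/3})$ |
| No checks, with backtracking | $O(\epsilon^{-5/3})$ |

As a consequence, if the controller can act only after every $n\le1/\epsilon$ or more trajectories, the complexity is $\Theta(\epsilon^{-5/3}+nA_\epsilon)$.

**Lower bounds against feedback.** A hard problem cannot be fitted to parameters that react to it. Our construction therefore combines two mechanisms.

- Sampling noise permanently lowers the return, at every scale of noise. This makes short epochs expensive.
- A short steep stretch is hidden on a long gentle slope. If it is crossed unobserved, most actions seen at the snapshot stop being sampled, and the resulting drift ruins the policy irreversibly. The history gives no warning of this stretch.

### 1.2 Related Work

**Control of importance weights.** Zhang et al. (2021) bound the weights by an exponential of the parameter distance and truncate the updates. Barakat et al. (2023) normalize the updates. Papini et al. (2018) end epochs by a heuristic test in their experiments. Our upper bound builds on these ideas. Its new point is that one test per $\Theta(\log^2(1/\epsilon))$ iterations loses nothing.

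**Lower bounds.** The closest technique is due to Drori & Shamir (2020). Their lower bound for SGD sends noise into fresh coordinates, where flat-topped functions turn it into a permanent loss. We borrow this device. They fit the flat parts to stepsizes determined by norms and inner products, whereas ours work for all scales at once.

Algorithm-independent lower bounds are studied by Arjevani et al. (2023) and, for policy optimization, by Paczolay et al. (2026) and Cesani et al. (2026). Such bounds cannot reveal our threshold, because recursive estimators attain the exponent $3/2$ (Zhang et al., 2021). We know of no earlier lower bound on the amount of verification needed by a variance reduced method.

**Notations.** Norms are Euclidean or spectral, and $[d]=\{1,\dots,d\}$. All results concern sufficiently small $\epsilon$.

## 2 History-Based Adaptation for Policy Gradient

### 2.1 Problem Formulation

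A policy with parameter $\theta$ induces a law $p(\cdot|\theta)$ on trajectories $\tau$ with total reward $\mathcal R(\tau)$. Starting from $\theta_0=0$, we maximize $J(\theta)=\mathbb E_{\tau\sim p(\cdot|\theta)}\mathcal R(\tau)$. We use the REINFORCE gradient $g(\tau|\theta)=\mathcal R(\tau)\nabla\log p(\tau|\theta)$.

### 2.2 SVRPG with a Controller

Iteration $k$ draws $B_k\ge1$ trajectories from $p(\cdot|\theta_k)$ and sets $\theta_{k+1}=\theta_k+\eta_kv_k$, where $\eta_k\in[0,1]$. Write $\operatorname{avg}$ for the batch average. There are two kinds of iteration.

- A *snapshot* iteration opens an epoch. It sets $\tilde\theta=\theta_k$ and $v_k=\tilde v=\operatorname{avg}g(\tau|\theta_k)$. Iteration $0$ is of this kind.
- An *inner* iteration sets
$$v_k=\tilde v+\operatorname{avg}\big[g(\tau|\theta_k)-\omega\, g(\tau|\tilde\theta)\big],\qquad \omega=p(\tau|\tilde\theta)/p(\tau|\theta_k).$$

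A *controller* schedules iterations in *blocks*. A block is a finite list of stepsizes and batch sizes, is run to completion, and may contain a snapshot only as its first iteration. Between blocks, the controller either schedules another block or outputs any iterate produced so far.

The controller may use $\epsilon$, private randomness, and all iterates, trajectories, gradients and weights computed so far. It has no other access to the problem or the policy parameterization. Each block that starts with an inner iteration counts as one **check**. AbaSVRPG schedules one block per epoch, so it makes no checks.

### 2.3 Assumptions and Definitions

**Assumption 1.** For all $\tau$ and $\theta$, we have $|\mathcal R(\tau)|\le1$, $\|\nabla\log p(\tau|\theta)\|\le1$ and $\|\nabla^2\log p(\tau|\theta)\|\le1$.

This is a normalized, dimension-free form of Assumptions 2–4 of Ji et al. It implies that $\|g\|\le1$, that $g$ is $1$-Lipschitz in $\theta$, and that $\nabla J$ is Lipschitz with $L=2$. Their stepsize $1/(2L)$ is therefore allowed.

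Fix a sufficiently small absolute constant $\delta>0$.

**Definition 1.** A point $\theta$ is *acceptable* if $\|\nabla J(\theta)\|^2\le\epsilon$ and $J(\theta)\ge J(\theta_0)-\delta$.

The second condition excludes stationary policies that are much worse than the initial one. It is not part of the criterion of Ji et al., and our lower bounds use it. The usual ascent argument gives it at no extra cost in order.

**Definition 2.** $\mathsf M(\epsilon,A)$ is the least $M$ for which some controller, always using at most $M$ trajectories and $A$ checks, outputs an acceptable point with probability at least $9/10$ on every problem satisfying Assumption 1.

## 3 Complexity of History-Based Adaptation

### 3.1 Lower Bound with Few Checks

**Theorem 1.** There is a constant $c>0$ such that $A\le cA_\epsilon$ implies
$$\mathsf M(\epsilon,A)\ge \frac{c}{\epsilon^2\log^2(1/\epsilon)}.$$
This holds already for one-step problems with six actions and dimension $O(\epsilon^{-5})$.

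The theorem covers every rule that sets the parameters of an epoch from earlier epochs. Since $\eta_k=0$ is allowed, it also covers rules that first draw a pilot estimate of the current gradient. None of these improves on the rate $\epsilon^{-2}$ by more than a squared logarithm.

### 3.2 Lower Bound with Unlimited Checks

**Theorem 2.** There is a constant $c>0$ such that $\mathsf M(\epsilon,\infty)\ge c\epsilon^{-5/3}$. This holds already for a one-step problem of dimension $O(\epsilon^{-5})$ whose importance weights all lie in $[1/2,2]$.

Thus, for acceptable points, no adaptation improves the exponent $5/3$, even when the weights are bounded.

### 3.3 Convergence Analysis for Checked SVRPG

Let $\ell=\lfloor\log^2(1/\epsilon)/1600\rfloor$. Let $m\le\epsilon^{-1/3}$ be a positive multiple of $\ell$, and let $K$ be the least multiple of $m$ with $K\ge1000/\epsilon$.

> **Algorithm 1 (Checked SVRPG).** Use stepsize $1/4$, snapshot batch size $N$, inner batch size $B$, and blocks of $\ell$ iterations. After each block:
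>
> 1. If $K$ iterations are complete, output one of $\theta_0,\dots,\theta_{K-1}$ uniformly at random.
> 2. Otherwise, if the epoch has $m$ iterations or $\|\theta-\tilde\theta\|>1$, open a new epoch. If $2K/m$ epochs have already been opened, give up and output $\theta_0$ instead.
> 3. Otherwise, continue the epoch.

**Theorem 3.** Suppose Assumption 1 holds. There is a constant $\Gamma=\Gamma(\delta)$ such that, if $N\ge\Gamma/\epsilon$ and $B\ge\Gamma\epsilon^{-2/3}$, then Algorithm 1 outputs an acceptable point with probability at least $9/10$. It uses at most $2KN/m+KB$ trajectories and $K/\ell$ checks. If $m=\ell$, it makes no checks.

The three theorems together locate the threshold.

**Corollary 1.** There are constants $c,C>0$ such that
$$\mathsf M(\epsilon,A)=\begin{cases}\Theta\big(\epsilon^{-2}/\log^2(1/\epsilon)\big),&A\le cA_\epsilon,\\ \Theta(\epsilon^{-5/3}),&A\ge CA_\epsilon.\end{cases}$$
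If a new epoch may start from an earlier iterate, then $O(\epsilon^{-5/3})$ trajectories suffice with no checks.

**Corollary 2.** Let $1\le n\le1/\epsilon$. If checks are unlimited but every block must contain at least $n$ trajectories, then the optimal complexity is $\Theta(\epsilon^{-5/3}+nA_\epsilon)$.

The squared logarithm has a simple origin. The weights become polynomially large at distance $\Theta(\log(1/\epsilon))$ from the snapshot, and gradient ascent on a bounded objective moves $O(\sqrt t)$ in $t$ iterations.

## 4 Conclusion

Under Assumption 1, SVRPG finds acceptable points at the rate $\epsilon^{-5/3}$ if it may backtrack or verify frequently. Adaptation to history alone cannot replace these two operations. Our lower bounds concern the snapshot estimator in high dimension, and they say nothing against recursive methods such as AbaSPIDER-PG. We leave open whether they hold without the condition on the return in Definition 1.

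# Technical Proofs

## A Proofs of the Lower Bounds

In this appendix, $O(\cdot)$ hides constants independent of $\delta$ and $\epsilon$. We first take $\delta$ small and then take $\epsilon$ small in terms of $\delta$.

### A.1 The Hard Problems

Set
$$\lambda=2\sqrt\epsilon,\quad X=\frac{\delta}{4\lambda},\quad D=\frac{\log(1/\epsilon)}\delta,\quad \mu=\frac\delta{4D},\quad d=\lceil\epsilon^{-5}\rceil .$$
Take $T=D^2/\delta^4$ for Theorem 1 and $T=\epsilon^{-1/3}$ for Theorem 2. In both cases we rule out every budget
$$M\le\frac{\delta^8}{\epsilon^2T}.\tag{1}$$

**A staircase.** Fix a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,1]$, $\chi=1$ on $[3/2,\infty)$ and $\chi'\le3$. Define
$$\psi(t)=\sum_{j\in\mathbb Z:\ 4^j\ge\epsilon^2}16^j\chi(|t|/4^j).$$
This function is smooth, nonnegative and zero near the origin. It satisfies
$$0\le\psi'(t)/t\le3,\qquad|\psi''|=O(1),\qquad\psi(t)\ge t^2/36-\epsilon^4 .\tag2$$
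The last bound is trivial for $|t|<6\epsilon^2$. Otherwise it follows from the largest $j$ with $\frac32 4^j\le|t|$.

The derivative $\psi'(t)$ vanishes unless $|t|\in(4^j,\frac32 4^j)$ for some $j$. Therefore
$$t_2/t_1\in[3/2,5/2]\quad\Longrightarrow\quad\psi'(t_1)=0\ \text{ or }\ \psi'(t_2)=0.\tag3$$

**The policy.** The parameter is $\theta=(x,z,y)$, with $x,z\in\mathbb R$ and $y=(y_{irj})$ for $i\in[d]$, $r\in\{0,1,2\}$, $j\in\{1,2\}$. The state $(i,\nu)$ is uniform on $[d]\times\{\pm1\}$. The action is $(u,b)\in\{0,1,2\}\times\{\pm1\}$, and the reward is $b$. With $(c_0,c_1,c_2)=(1,\cos x,\sin x)$, let
$$\begin{aligned}
w(y)&=\textstyle\sum_{i,j}\big[\psi(y_{i0j})/T+\psi(y_{i1j})+\psi(y_{i2j})\big],\\
F(\theta)&=\phi(x)-4\delta\chi(|z|/D)-4\delta\chi(w(y)),\\
\kappa_u(z)&=200\,\delta\sin(z/D+2\pi u/3),\\
G(\theta)&=F(\theta)+\rho(x)\kappa_u(z)+\nu\delta\textstyle\sum_r c_r(x)\sin(y_{ir1}+2y_{ir2}),\\
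\pi_\theta(u,b\,|\,i,\nu)&=\tfrac12\,q_u(x)\,\big(1+bG(\theta)\big).
\end{aligned}$$
It remains to choose $\phi$, $\rho$ and $q_u$. We always take $\phi(0)=0$.

**The base problem** has $\rho=1$, $q_u=1/3$ and $\phi'(x)=\lambda\big(1-\chi(|x|/2X)\big)$.

**The trap problem** $(a,u^*)$ is indexed by $a\in[0,X]$ and $u^*\in\{0,1,2\}$. Write $\xi=x-a$. Add to $\phi'$ a smooth function $\varphi(\xi)$ supported in $[0,4D]$ with
$$0\le\varphi\le\mu,\qquad|\varphi'|\le2\mu,\qquad\varphi(\xi)\ge\mu\min\{\xi,1\}-\lambda/2\ \text{ on }[0,3D].$$
A mollified trapezoid has these properties. Also set
$$\rho=1-\chi(2\xi/D),\qquad q_u=\tfrac13\epsilon^{4\chi(\xi/D)}\ \ (u\ne u^*),\qquad q_{u^*}=1-\textstyle\sum_{u\ne u^*}q_u .$$
On $\{x\le a\}$, this policy and its gradient coincide with those of the base problem.

### A.2 Useful Lemmas

**Lemma 1.** All these problems satisfy Assumption 1 and have $J=F$. Every acceptable point has
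$$|x|>2X,\qquad w(y)<3/2,\qquad|z|<3D/2.$$
On the base problem, all importance weights lie in $[1/2,2]$.

*Proof.* We have $|\phi|\le3X\lambda+4D\mu\le2\delta$. The function $w$ is nonnegative with Hessian $O(1)$, so $\|\nabla w\|^2=O(w)$. Hence $\chi(w)$ has first and second derivatives of norm $O(1)$. It follows that $G$ and its first two derivatives are $O(\delta)$.

The first two derivatives of $\log q_u$ are also $O(\delta)$, because $\log(1/\epsilon)/D=\delta$ and $q_{u^*}\ge1/3$. This proves Assumption 1. On the base problem $q_u$ is constant, so the weights are $1+O(\delta)$.

The term containing $\nu$ has mean zero. Moreover $\sum_u\kappa_u=0$, and $q_u=1/3$ wherever $\rho\ne0$. Thus $J=F$, and $J(0)=0$. If $|x|\le2X$, then $\partial_xJ\ge\lambda>\sqrt\epsilon$. If $w\ge3/2$ or $|z|\ge3D/2$, then $J\le-2\delta$. ∎

**Ideal runs.** In an *ideal run*, the indices $i$ are drawn without replacement. Its law is within total variation distance $M^2/d\le\epsilon$ of the true run. By induction, the coordinates $y_{irj}$ stay zero until $i$ is drawn. Hence the last term of $G$ vanishes for every sampled trajectory, and its gradient is $j\nu\delta c_r(x)$ in coordinate $y_{irj}$ and zero elsewhere.

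For a trajectory drawn at $\theta$, put
$$\zeta=\frac1{1+bG(\theta)}=1+O(\delta),\qquad W=\frac{q_u(\tilde x)}{q_u(x)}.$$
Then $g(\tau|\theta)=\zeta\nabla G(\theta)+b\nabla\log q_u(x)$. Whenever $q_u'(\tilde x)=0$, which covers all snapshots considered below,
$$g(\tau|\theta)-\omega g(\tau|\tilde\theta)=\zeta\big[\nabla G(\theta)-W\nabla G(\tilde\theta)\big]+b\nabla\log q_u(x).\tag4$$
For any function $f$ of $u$,
$$\mathbb E[\zeta f(u)]=\mathbb E[f(u)]=\textstyle\sum_uq_u(x)f(u).\tag5$$
We write $\tilde\zeta$ for the average of $\zeta$ over the snapshot batch, and $\bar\zeta,\bar W$ for averages over the current batch.

*Time* means the sum of stepsizes. An epoch is *short* if it lasts at most time $T$, and *long* otherwise. An iteration $k$ is *early* if $x_0,\dots,x_k\le X$, and an epoch is early if its first iteration is. Iteration $k$ *covers* the interval $[x_k,x_{k+1})$. Finally, let $\Delta_k=2|\sin((x_k-\tilde x)/2)|$, so that $\Delta_k^2=\sum_r(c_r(x_k)-c_r(\tilde x))^2$.

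**Lemma 2.** Suppose (1) holds and an ideal run on the base problem outputs an acceptable point. Then:

1. The early iterations cover $[0,X]$, and each has $\lambda\eta_k/2\le x_{k+1}-x_k\le2\lambda\eta_k$. At most $3X/(\lambda T)$ early epochs are long.
2. The short early epochs cover a total length of at most $\delta X$.
3. Every long early epoch has snapshot batch size at least $\log^2(1/\epsilon)$.
4. $\sum_{k\text{ early}}\eta_k\Delta_k\le17\sqrt M/\delta$.

*Proof.* Here $W=1$. By (4), the $x$-component of $v_k$ equals $\tilde\zeta\lambda$ until $x$ first exceeds $2X$. By Lemma 1, the output cannot precede that moment. Each long early epoch, except possibly the last, covers at least $\lambda T/2$ of $[0,X]$. This proves item 1. Since $2\lambda(T+1)<X$, the output also comes after all short early epochs, and after time $T$ of each long early epoch.

Consider a $y$-coordinate whose index belongs to neither the current batch nor the snapshot batch. Its velocity is
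$$\bar\zeta\,\partial F(\theta)+(\tilde\zeta-\bar\zeta)\,\partial F(\tilde\theta),$$
where $\partial$ is the derivative in that coordinate. This has two consequences.

- **(F1)** Suppose the index has already been drawn. If $\psi'$ vanishes at both the current value and the snapshot value of the coordinate, then it never moves again.
- **(F2)** If $w\ge3/2$ at a snapshot, then no coordinate with a previously drawn index moves again. Hence $w\ge3/2$ from then on.

Now let $(i,\nu)$ belong to a snapshot batch of size $N$, with factor $\zeta_i$. During that epoch, $Y_j=\nu y_{i0j}$ starts at zero. By (2) and (4), it evolves as
$$Y_j\leftarrow Y_j+\eta_k(jP-\alpha_{kj}Y_j),\qquad P=\delta\zeta_i/N,\qquad0\le\alpha_{kj}\le\alpha:=72\delta/T.$$
By induction, after time $t$ we have
$$jPt\ \ge\ Y_j\ \ge\ jP\,\frac{1-e^{-\alpha t}}{\alpha}\ \ge\ 0.9\,jP\min\{t,T\}\ \ge\ \frac{\delta\min\{t,T\}}{2N}.\tag6$$

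At the end of a short epoch of duration $h>0$, the ratio $Y_2/Y_1$ lies in $[3/2,5/2]$. By (3) and (F1), one of the two coordinates is frozen from the next snapshot on. Since $w<3/2$ at the output, (2) gives
$$\frac{\delta^2}{144T}\sum_{\text{short early}}\frac{h^2}N\le\frac32+M\epsilon^4\le2 .$$
By the Cauchy–Schwarz inequality, $\sum h\le17\sqrt{TM}/\delta$. These epochs therefore cover at most $34\lambda\sqrt{TM}/\delta\le544\delta^2X\le\delta X$, where we used (1). This proves item 2.

In a long early epoch, (2) and (6) give $w\ge\delta^2T/(144N)-M\epsilon^4$ from time $T$ until the epoch ends. If $N\le\delta^2T/288$, this is at least $3/2$, and (F2) contradicts acceptability. Hence $N>\delta^2T/288\ge\log^2(1/\epsilon)$, which is item 3.

Finally, a trajectory of an early inner iteration moves $(y_{ir1},y_{ir2})$ from zero to
$$\frac{\eta_k\nu\delta\zeta}{B_k}\big(c_r(x_k)-c_r(\tilde x)\big)\,(1,2),\qquad r=1,2.$$
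By (3) and (F1), one coordinate of each pair is frozen at once. As before,
$$\frac{\delta^2}{144}\sum_{k\text{ early}}\frac{\eta_k^2\Delta_k^2}{B_k}\le\frac32+2M\epsilon^4\le2,$$
where snapshot iterations contribute $\Delta_k=0$. The Cauchy–Schwarz inequality gives item 4. ∎

For a snapshot on the base problem, or one with $\tilde x\le a$ on a trap problem, the $z$-component of $\tilde v$ is $\tilde\zeta\,\partial_zF(\tilde\theta)+e$, where $e=\operatorname{avg}[\zeta\kappa_u'(\tilde z)]$. We say that a run is *caught at* $(a,u^*)$ if there is a first iteration $k$ with $x_{k+1}>a$, and the following hold.

- **(C1)** The later iterations of its block last at least time $\delta T$.
- **(C2)** The snapshot in force has $|e|\le\delta/D$.
- **(C3)** $-\varsigma\kappa'_{u^*}(\tilde z)\ge100\delta/D$, where $\varsigma=1$ if $z_{k+1}\ge0$ and $\varsigma=-1$ otherwise.

**Lemma 3.** Let $T=D^2/\delta^4$ and suppose (1) holds. Condition on a history through iteration $k$ for which an ideal run on the trap problem $(a,u^*)$ is caught at $(a,u^*)$. Then, with probability at least $1/2$, no iterate of the run is acceptable.

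*Proof.* All iterates so far have $0\le x\le2X$. For the rest of the epoch, (4) gives
$$v_x=\tilde\zeta\lambda+\operatorname{avg}\big[\zeta(\phi'(x)-W\lambda)+\Xi\big],\tag7$$
$$v_z=\tilde\zeta\partial_zF(\tilde\theta)+e+\operatorname{avg}\,\zeta\big[\partial_zF(\theta)+\rho\kappa_u'(z)-W(\partial_zF(\tilde\theta)+\kappa'_u(\tilde z))\big],\tag8$$
where $\Xi=\zeta\rho'\kappa_u+b(\log q_u)'=O(\delta)$. In particular, $v_x\le1$.

The term $\Xi$ vanishes unless $D/2<\xi<3D/2$. Its mean is $\rho'\sum_uq_u\kappa_u+\sum_uq_u'(F+\rho\kappa_u)$. This is zero, because the $q_u$ vary only where $\rho$ is identically zero. By (5), $\mathbb E\zeta=\mathbb E\zeta W=\mathbb EW=1$.

**Step 1: entering the steep stretch.** While $0<\xi\le1$, we have
$$v_x=\tilde\zeta\lambda+\bar\zeta\varphi(\xi)\ge\tfrac12(\lambda/2+\mu\xi).$$
A step of size $\eta$ therefore multiplies $\lambda/2+\mu\xi$ by at least $e^{\eta\mu/4}$. Hence $\xi>1$ within time $(4/\mu)\log(2/\lambda)+1=O(D^2)$.

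**Step 2: crossing it.** Continue until $\xi$ leaves $(1,3D/2)$ or the block ends. In this range, the conditional mean of $v_x$ is $\tilde\zeta\lambda+\varphi(\xi)\ge\mu$. The net increase of $\xi$ is at most $3D/2+1$. By optional stopping, the expected duration of this step is $O(D/\mu)=O(D^2/\delta)$.

Let $\Sigma=\sum\eta(1+\bar W)$, summed over Steps 1 and 2. Then $\mathbb E\Sigma=O(D^2/\delta)$, so $\Sigma\le D^2/\delta^2$ with probability $1-O(\delta)$. Assume this event.

By (C1), the block has not ended, since $\delta T=D^2/\delta^3$. By (7), $\xi$ can decrease only when $\xi>D/2$, and then by at most $1+2\lambda\Sigma\le2$ in one iteration. So Step 2 ends with $\xi\ge3D/2$. By (8), $z$ has moved by at most $O(\delta/D)\Sigma$, which gives $\varsigma z\ge-O(D/\delta)$.

**Step 3: the drift.** With probability at least $1-M\epsilon^4$, every action drawn at a point with $\xi\ge3D/2$ has $u=u^*$. Assume this event too. For these actions, $W=1/3+O(\epsilon^4)$ and $\rho=\Xi=0$. Thus (7) gives $v_x>0$, and $\xi\ge3D/2$ holds for the rest of the epoch.

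Since $|\partial_zF|\le12\delta/D$, equation (8) together with (C2) and (C3) gives
$$\varsigma v_z\ge\frac\delta D\Big(\frac{100}3-8-12-1-O(\delta)\Big)\ge\frac{10\delta}D .$$
Hence $\varsigma z\ge3D/2$ after a further time $O(D^2/\delta^2)$. By (C1), this happens inside the block. Until then $0\le x\le X+1+\delta T<2X$. From then on, $\varsigma z\ge3D/2$ for as long as the epoch continues.

**Step 4: later epochs.** Suppose that the snapshot and the current point both satisfy $\xi\ge3D/2$ and $|z|\ge3D/2$. Then $W=1$, and (4) gives
$$v_z=0,\qquad v_x=\bar\zeta\phi'(x)+(\tilde\zeta-\bar\zeta)\phi'(\tilde x).$$
We have $|v_x|\le1$. We also have $v_x>0$ when $\xi\le3D$, because there $\phi'(x)\ge\mu$, while $0\le\phi'(\tilde x)\le2\mu$. So both conditions persist forever.

Every iterate thus has $|x|\le2X$ or $|z|\ge3D/2$, and none is acceptable by Lemma 1. The two assumed events hold together with probability at least $1/2$. ∎

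### A.3 Proof of Theorem 1

Let $T=D^2/\delta^4=\delta^{-6}\log^2(1/\epsilon)$. Suppose that a controller satisfies (1), makes at most $X/(\lambda T)=\delta^7A_\epsilon/16$ checks, and succeeds with probability at least $9/10$ on every problem. Consider its ideal run on the base problem.

Given the past, the summands of $e$ are independent and bounded by $400\delta/D$. They have mean zero by (5). By Hoeffding's inequality, a snapshot of size $N$ has $|e|>\delta/D$ with probability at most $2\exp(-N/320000)$. There are at most $M$ snapshots. Hence, with probability $1-o(1)$, all snapshots with $N\ge\log^2(1/\epsilon)$ satisfy (C2).

Fix a successful run with this property. By item 1 of Lemma 2 and the bound on checks, the long early epochs contain at most $4X/(\lambda T)$ blocks. In each block, the iterations that violate (C1) last at most time $\delta T+1\le2\delta T$. The early ones among them therefore cover a total length of at most
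$$\frac{4X}{\lambda T}\cdot2\lambda\cdot2\delta T=16\delta X.$$
By items 2 and 3, conditions (C1) and (C2) hold for all $a\in[0,X]$ outside a set of measure $17\delta X$. For each such $a$, some $u^*$ satisfies (C3), because one of three equally spaced angles lies within $\pi/3$ of any given angle. It follows that
$$\frac1X\int_0^X\sum_{u^*}\Pr\big(\text{caught at }(a,u^*)\big)\,da\ge(0.9-o(1))(1-17\delta)\ge0.8 .$$
So the run is caught at some fixed pair $(a,u^*)$ with probability at least $1/4$.

This event depends only on blocks scheduled and trajectories drawn while $x\le a$. It therefore has the same probability on the trap problem $(a,u^*)$. By Lemma 3, the true run on that problem fails with probability at least $1/8-\epsilon>1/10$, a contradiction. Thus (1) cannot hold, and $M>\delta^{14}\epsilon^{-2}/\log^2(1/\epsilon)$. ∎

### A.4 Proof of Theorem 2

Let $T=\epsilon^{-1/3}$, so that (1) reads $M\le\delta^8\epsilon^{-5/3}$. Suppose that an ideal run on the base problem succeeds with this budget. Put $\beta=\delta\lambda T$, and note that $4\lambda\le\beta=o(1)$.

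Remove from $[0,X]$ the points covered by short epochs. For each long epoch, also remove the points it covers that lie within $\beta$ of $\tilde x+2\pi\mathbb Z$. If the epoch covers a length $\Lambda$ of $[0,X]$, this removes at most $2\beta(1+\Lambda)$. By items 1 and 2 of Lemma 2, the total length removed is at most
$$\delta X+2\beta\Big(\frac{3X}{\lambda T}+X\Big)\le\frac X2 .$$

The iterations covering the remaining points last at least time $X/(4\lambda)$ in total. Each has $x_k$ at distance at least $\beta-2\lambda\ge\beta/2$ from $\tilde x+2\pi\mathbb Z$, so $\Delta_k\ge\beta/4$. Item 4 now gives
$$\frac{17\sqrt M}\delta\ge\frac{X\beta}{16\lambda}=\frac{\delta^2T}{128\sqrt\epsilon}.$$
Hence $M\ge\delta^6\epsilon^{-5/3}/2176^2$, which contradicts (1) for small $\delta$. No ideal run succeeds, so the true run succeeds with probability at most $\epsilon$. The claim about the weights is part of Lemma 1. ∎

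## B Proofs of the Upper Bounds

### B.1 Proof of Theorem 3

Write $e_k=v_k-\nabla J(\theta_k)$ and $r_k=\|\theta_k-\tilde\theta\|$. Smoothness with $L=2$ and stepsize $1/4$ gives
$$J(\theta_{k+1})\ge J(\theta_k)+\tfrac18\|\nabla J(\theta_k)\|^2+\tfrac1{16}\|v_k\|^2-\tfrac18\|e_k\|^2.\tag9$$
Since $|J|\le1$, every range of consecutive iterations satisfies
$$2\sum\|\nabla J(\theta_k)\|^2+\sum\|v_k\|^2\le32+2\sum\|e_k\|^2.\tag{10}$$
Assumption 1 also gives $|\log\omega|\le r_k$, and hence
$$\|g(\tau|\theta_k)-\omega g(\tau|\tilde\theta)\|\le2r_k\exp(r_k).\tag{11}$$

**Step 1: the weights stay moderate.** For the analysis, halt the run just after the first iteration with $\|e_k\|>\epsilon^{1/5}$. Each block starts within distance $1$ of its snapshot. For any executed iteration $k$, the earlier iterations of its block have $\sum\|v_j\|^2\le32+2\ell\epsilon^{2/5}\le36$ by (10). Therefore
$$r_k\le1+\tfrac14\sqrt{36\ell}\le\tfrac1{20}\log(1/\epsilon),$$
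and the right side of (11) is at most $\epsilon^{-1/15}$.

We use the following inequality of Pinelis (1994, Theorem 3.5). The average of $n$ independent centered vectors of norm at most $R$ in a Hilbert space has norm above $s$ with probability at most $2\exp(-ns^2/(2R^2))$. Apply it with $s=\epsilon^{1/5}/2$ to each snapshot batch and each inner batch, conditionally on the past. Each failure probability is at most $2\exp(-\Omega(\epsilon^{-2/15}))$. So the run is halted with probability $o(1)$.

**Step 2: the total error is small.** Let $Q=\sum\|e_k\|^2$ and $V=\sum\|v_k\|^2$, summed over the executed iterations. Both are bounded random variables.

Epochs have at most $m$ iterations, so $\sum r_k^2\le m^2V/16$. If $r_k>2$, then the iterate has moved by more than $1$ within its block, and that block contributes at least $16/\ell$ to $V$. There are thus at most $\ell^2V/16$ such iterations. Treating the cases $r_k\le2$ and $r_k>2$ separately, we obtain
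$$\sum_k4r_k^2\exp(2r_k)\le14m^2V+\ell^2\epsilon^{-2/15}V\le15\epsilon^{-2/3}V .$$

Each $e_k$ is the sum of a snapshot error and an inner error. There are at most $2K/m$ snapshots. Each has conditional mean squared error at most $1/N$ and is used at most $m$ times. Combining these facts with (10) and (11) yields
$$\mathbb EQ\le\frac{4K}N+\frac{30\epsilon^{-2/3}}B\,\mathbb EV\le\frac{8000}\Gamma+\frac{30}\Gamma\,(32+2\,\mathbb EQ).$$
For large $\Gamma$, this implies $\mathbb EQ\le\delta/100$. Hence, with probability at least $0.98$, the run is not halted and $Q\le\delta$.

**Step 3: the output.** On this event, (10) gives $V\le34$ and $\sum\|\nabla J(\theta_k)\|^2\le17$. An epoch closed by the distance test contributes at least $16/m$ to $V$, so there are at most $3m$ such epochs. Since $K/m+3m+1\le2K/m$, the algorithm does not give up.

By (9), every iterate has $J(\theta_k)\ge J(\theta_0)-\delta$. At most a fraction $17/(K\epsilon)\le0.02$ of the iterates have $\|\nabla J(\theta_k)\|^2>\epsilon$. The output is therefore acceptable with probability at least $0.98^2>0.9$. The bounds on trajectories and checks follow from the definition of the algorithm. ∎

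### B.2 Proof of Corollary 1

The lower bounds are Theorems 1 and 2. For the upper bounds, apply Theorem 3 with $N=\lceil\Gamma/\epsilon\rceil$ and $B=\lceil\Gamma\epsilon^{-2/3}\rceil$. The choice $m=\ell$ uses $O(\epsilon^{-2}/\log^2(1/\epsilon))$ trajectories and no checks. The choice $m=\ell\lfloor\epsilon^{-1/3}/\ell\rfloor$ uses $O(\epsilon^{-5/3})$ trajectories and $O(A_\epsilon)$ checks.

For backtracking, keep the second choice of $m$ and schedule each epoch as one block of $m$ iterations. Afterwards, discard all iterations beyond the point where Algorithm 1 would have closed the epoch or stopped. The retained iterates have the same law as those of Algorithm 1. The cost is at most $(2K/m)(N+mB)=O(\epsilon^{-5/3})$. ∎

### B.3 Proof of Corollary 2

A controller with budget $M$ makes at most $M/n$ checks. By Theorem 1, either $M/n>cA_\epsilon$ or $M\ge cA_\epsilon/\epsilon$. In both cases $M\ge cnA_\epsilon$. Theorem 2 supplies the other term of the lower bound.

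For the upper bound, apply Theorem 3 with
$$m=\ell\lfloor\epsilon^{-1/3}/\ell\rfloor,\qquad N=\lceil\Gamma/\epsilon\rceil,\qquad B=\big\lceil\max\{\Gamma\epsilon^{-2/3},\,n/\ell\}\big\rceil.$$
Every block then contains at least $n$ trajectories, and the total is $O(\epsilon^{-5/3}+nA_\epsilon)$. ∎
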